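\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,chngcntr}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

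\title{Learning Tangent Spaces and Local Intrinsic Dimensions of Intersecting Manifolds from Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion-guided methods read tangent spaces and local intrinsic dimension (LID) from a denoiser, often on data whose intrinsic dimension $d$ far exceeds $\log n$. The minimax rate $(n\sigma^d)^{-1}$ of \citet{seo} gives no guarantee in this regime. We show that the whole zero-noise Jacobian of the denoiser, which is the projection onto the tangent space, can be learned \emph{in operator norm} from a sample of size polynomial in $d$. The data may lie on several arbitrarily intersecting manifolds of unknown dimensions, each produced from a spherical latent variable by an unknown $C^{1,1}$ bi-Lipschitz map. If $L$ bounds the constants of the model, then $D\,d^{(L/\delta)^{C}}$ observations in $\R^D$ give the tangent space to within $\delta$, and hence the exact LID, at all but a $\delta$-fraction of points. The guarantee tolerates outliers and Gaussian noise of small constant norm. We prove that the exponent must grow polynomially in $L/\delta$, and that sampling the same manifolds by volume requires exponentially many observations. The estimator is an exhaustive search, so the results concern sample size and not running time.
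\end{abstract}

\section{Introduction}

Many data sets are modeled as unions of manifolds of different dimensions \citep{brown}. The first-order geometry of such a set at a point is its tangent space, whose dimension is the \emph{local intrinsic dimension} (LID). Classical estimators use the neighbors of the point, through local principal components or ratios of distances \citep{little,levina}. A small neighborhood has probability exponentially small in the dimension. This is the source of the rule that $n$ observations reveal only dimensions of order $\log n$ \citep{eckmann}.

Diffusion models are routinely used beyond that limit. Let $p_\sigma$ be the data law convolved with $N(0,\sigma^2I_D)$, let $s_\sigma=\nabla\log p_\sigma$, and put
\begin{equation}\label{eq:fields}
 J_\sigma=I_D+\sigma^2\nabla s_\sigma,\qquad
 T_\sigma=\tr J_\sigma+\sigma^2|s_\sigma|^2 .
\end{equation}
The matrix $J_\sigma$ is the Jacobian of the optimal denoiser, and $T_\sigma$ is the FLIPD field of \citet{kamkari}. As $\sigma\to0$, they tend to the tangent projection and to its rank. Other diffusion-guided estimators target the kernel or the spectrum of the same projection \citep{stanczuk,osada}.

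Pointwise guarantees for these quantities still rely on populated neighborhoods. \citet{seo} show that the minimax risk for $T_\sigma$ on a fixed $d$-manifold is of order $(n\sigma^d)^{-1}$, and they leave supports of varying dimension open. Tangent spaces of $C^2$ manifolds are estimated at the rate $n^{-1/d}$, up to logarithms \citep{aamari}. The results of \citet{kim} on global dimension, and of \citet{berenfeld} and \citet{martinez} on stratified spaces, treat the dimension as fixed. The bound of \citet{block} is exponential in it. Work on undersampled data uses parametric structure, such as the distance distribution of a round sphere \citep{erba} or a polynomial generator of fixed degree \citep{chen}. A nonparametric result faces two obstacles.
\begin{enumerate}
\item With polynomially many observations, none lies near the query. Fitting the support globally leaves an error of constant order.
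\item A single tangent direction carries fluctuations of order only $d^{-1/2}$. For example, the uniform laws on the unit $d$-sphere and on its equator are within $O(d^{-1/2})$ in Wasserstein distance.
\end{enumerate}
The signal is thus much smaller than the error of the fit. We ask:
\begin{center}
\emph{Can the tangent space at a point be learned\\ when the sample contains no neighbor of that point?}
\end{center}
Theorem~\ref{thm:upper} shows that it can, for data produced by smooth generators. Theorems~\ref{thm:lower} and~\ref{thm:volume} give the limits of this phenomenon.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Tangent spaces from polynomially many samples.}
On a union of intersecting manifolds, Theorem~\ref{thm:upper} recovers $\lim_{\sigma\to0}J_\sigma(x)$ in operator norm at most points $x$. Every principal angle is controlled, and the LID is exact even when dimensions $d$ and $d-1$ occur together. No transversality, separation, or lower bound on the density is assumed.

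\item \textbf{Order of the exponent.}
With Theorem~\ref{thm:lower}, the sample complexity is
\[
 d^{(L/\delta)^{\Theta(1)}}
\]
for large $d$ and, say, $d<D\le d^2$.

\item \textbf{Role of the generative model.}
By Theorem~\ref{thm:volume}, dimensions $d$ and $d/2$ are indistinguishable from $e^{cd}$ points drawn uniformly by volume from the same manifolds. Regular geometry alone therefore does not suffice.

\item \textbf{Two dimension-free tools.}
The typical operator norm of a Lipschitz matrix field on a sphere is controlled by its harmonics of bounded degree (Lemma~\ref{lem:harmonics}). A single missing tangent direction can be detected in spite of a fitting error of constant size (Lemma~\ref{lem:separation}).
\end{itemize}

\section{Main Results}

We define the model and the target, and then state the lower bounds, the estimator, and the upper bound. Appendix~\ref{app:prelim} fixes notation and Appendix~\ref{app:geometry} treats the local geometry. The lower bounds are proved in Appendix~\ref{app:lower}, and the upper bound in Appendices~\ref{app:fields} and~\ref{app:upper}. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The constants $c,C>0$ are absolute.

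\subsection{Statistical Models}

Fix integers $d,L\ge2$ and $D$. Let $\omega_m$ be the uniform probability measure on the unit sphere $\Sp^m\subset\R^{m+1}$. For a map $G$ on $\Sp^m$, let $\nabla G(z)$ be its differential, written as a matrix with $m+1$ columns that annihilates $z$. The class $\cG_m(L)$ of \emph{generators} consists of the $C^1$ maps $G:\Sp^m\to\R^D$ such that, for all $z,z'$,
\begin{equation}\label{eq:generator}
\begin{gathered}
 |G(z)|\le L,\qquad
 L^{-1}|z-z'|\le|G(z)-G(z')|\le L|z-z'|,\\
 \|\nabla G(z)-\nabla G(z')\|\le L|z-z'|.
\end{gathered}
\end{equation}
Put $\cM_G=G(\Sp^m)$ and $\mu_G=G_\#\omega_m$. For $x\in\cM_G$, let $\Pi_G(x)$ be the orthogonal projection onto the tangent space at $x$. The model $\cP(d,D,L)$ is the set of probability measures $P$ with
\begin{equation}\label{eq:model}
 P\le L\sum_{j=1}^L\mu_{G_j}
 \qquad\text{for some }G_j\in\cG_{m_j}(L),\quad 1\le m_j\le d .
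\end{equation}
The manifolds may cross, touch, or contain one another. The density may be discontinuous and may vanish, so boundaries and holes are allowed.

A \emph{noise of level $\nu$} is an independent vector $\xi\sim N(0,\Sigma)$ with $\tr\Sigma\le\nu^2$ and $\|\Sigma\|\le\nu^2/d$. The covariance is unknown and may be zero.

\begin{remark}[Gaussian latent variables]
Let $Z\sim N(0,I_m/m)$, and let $g$ satisfy the bounds \eqref{eq:generator} on the ball of radius $2$ in $\R^m$. Rotating a fixed plane curve gives an embedding $\iota:\Sp^m\to\R^m\times\R$ with $\iota(y\cos t,\sin t)=((1+t)y,0)$ for $|y|=1$ and $|t|\le1/4$. The vector $Z$ lies in this annulus with probability at least $1-Ce^{-cm}$. The densities of $t$ under the Gaussian and under $\iota_\#\omega_m$ are of orders $\sqrt m(1+t)^{m-1}e^{-m(t+t^2/2)}$ and $\sqrt m\cos^{m-1}t$, and the first is at most $C$ times the second. Hence the law of $(g(Z),0)$ is within $Ce^{-cm}$ of $\cP(m,D+1,CL)$ in total variation, and Theorem~\ref{thm:upper} covers it up to that error.
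\end{remark}

\subsection{Tangent Field}

Our target is the zero-noise limit of \eqref{eq:fields}. The next statement is a routine almost-everywhere version of the limit proved for FLIPD by \citet{leung}.

\begin{proposition}[Zero-noise limit]\label{prop:limit}
Let $P$ satisfy \eqref{eq:model}. For $P$-almost every $x$, the limit $\Pi_P(x):=\lim_{\sigma\to0}J_\sigma(x)$ exists and $T_\sigma(x)\to\tr\Pi_P(x)$. Moreover $P=\sum_jP_j$, where $P_j\le L\mu_{G_j}$ and $\Pi_P=\Pi_{G_j}$ holds $P_j$-almost everywhere.
\end{proposition}

The LID at $x$ is $\tr\Pi_P(x)$. An estimator uses $n$ independent observations to assign an orthogonal projection $\widehat\Pi(x)$ to each $x\in\R^D$. For an independent query $X\sim P$, let $n^*(d,D,L,\delta)$ be the least $n$ such that
\[
 \inf_{\widehat\Pi}\ \sup_{P\in\cP(d,D,L)}
 \PP\big\{\|\widehat\Pi(X)-\Pi_P(X)\|>\delta\big\}\le\delta .
\]
Two projections at operator distance less than one have the same rank. Success under this loss therefore includes exact recovery of the LID.

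\subsection{Minimax Lower Bounds}

Both lower bounds hold for the easier task of estimating dimension.

\begin{theorem}[Lower bound on the exponent]\label{thm:lower}
There are absolute constants $L_0,\delta_0>0$ with the following property. Let $L\ge L_0$ and $\delta\le\delta_0$, let $d$ be large in terms of $L$ and $\delta$, and let $D>d$. If $n\le d^{(L/\delta)^{1/7}}$, then every LID estimator $\widehat m$ satisfies
\[
 \sup_{P\in\cP(d,D,L)}\PP\{\widehat m(X)\ne\tr\Pi_P(X)\}\ge\tfrac32\delta .
\]
\end{theorem}

Condition \eqref{eq:model} bounds the density relative to the latent measure. Models such as that of \citet{seo} bound it relative to Riemannian volume. The two reference measures agree up to a factor $L^{2d}$, which is harmless for fixed $d$. For growing $d$ the choice changes the answer.

\begin{theorem}[Sampling by volume]\label{thm:volume}
There is an absolute constant $L_0$ such that the following holds for large $d$, $D=2d+3$, and $n\le e^{cd}$. Suppose $n$ points are drawn from the normalized volume measure of $\cM_G$. No test distinguishes $G\in\cG_d(L_0)$ from $G\in\cG_{\lceil d/2\rceil}(L_0)$ with both error probabilities at most $1/3$.
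\end{theorem}

The proof hides the dimension in exponentially many spheres, in the spirit of the lower bound of \citet{narayanan}.

\subsection{Minimum-Distance Estimation}\label{sec:estimator}

The estimator rests on the following fact. One small family of projection fields, fixed in advance, contains an accurate field for every configuration of manifolds.

\begin{proposition}[A universal family of fields]\label{prop:fields}
There is a finite family $\cF_L$ of Borel maps from $\R^D$ to orthogonal projections, with $\log\#\cF_L\le D\,d^{L^C}$, that has the following property. Given at most $L$ generators $G_j\in\cG_{m_j}(L)$ with $m_j\le d$, and a noise $\xi$ of level $L^{-C}$, a single $F\in\cF_L$ satisfies
\[
 \PP_{X\sim\mu_{G_j}}\big\{\|F(X+\xi)-\Pi_{G_j}(X)\|>2/L\big\}\le L^{-3}
 \qquad\text{for every }j .
\]
\end{proposition}

The proof has two parts. First, the class of generators has a net with polynomial log-cardinality that approximates $G$, and also $\nabla G$ in operator norm, at most latent points. Second, for two net elements we construct a function $f$ whose derivative is small along the first manifold, but not along the second if the second has a tangent direction that the first lacks. By the Poincar\'e inequality, data from the first manifold confine $f$ to an interval whose length is a small multiple of $d^{-1/2}$. The fitting error can move this interval, but it cannot widen it much. Integration by parts shows that data from the second manifold rarely fall in any interval that short.

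We select a field by the minimum-distance method of \citet{yatracos}. Put $K=\lceil6L/\delta\rceil$. Let $\cE$ be the collection of sets $\{x:\|F(x)-F'(x)\|>4/K\}$ with $F,F'\in\cF_K$, and define
\[
 \|Q-Q'\|_\cE=\max_{\cA\in\cE}|Q(\cA)-Q'(\cA)| .
\]
Consider the laws of $X+\xi$, where $X\sim P\in\cP(d,D,L)$ and $\xi$ has the level that Proposition~\ref{prop:fields} allows for $K$. Fix a finite subset of these laws that is $1/K$-dense for $\|\cdot\|_\cE$. For each member, fix generators and a noise that produce it, and attach the corresponding field in $\cF_K$. Let $\widehat Q$ be a member closest to the empirical measure, and let $\widehat\Pi$ be its field.

\subsection{Minimax Upper Bound}

\begin{theorem}[Polynomial sample complexity]\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $d,L\ge2$, all $D$, and $0<\delta\le1/2$. Let $X\sim P\in\cP(d,D,L)$, and let $\xi$ be a noise of level $(\delta/L)^C$. Suppose the observations are drawn independently, and independently of $(X,\xi)$, from a law within total variation distance $\gamma$ of the law of $X+\xi$. If
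\[
 n\ge D\,d^{(L/\delta)^C},
\]
then the estimator of Section~\ref{sec:estimator} satisfies
\[
 \PP\big\{\|\widehat\Pi(X+\xi)-\Pi_P(X)\|>\delta\big\}\le\delta+2\gamma .
\]
Consequently, for $L,\delta,d,D$ as in Theorem~\ref{thm:lower},
\[
 d^{(L/\delta)^{1/7}}\le n^*(d,D,L,\delta)\le D\,d^{(L/\delta)^C}.
\]
\end{theorem}

To compare with local methods, take $P=\mu_G$ with $G\in\cG_d(L)$. With probability at least $1-ne^{-d/8}$, the ball of radius $1/L$ around the query contains no observation. Theorem~\ref{thm:upper} recovers the tangent space nonetheless.

One more derivative removes the ambient dimension from the LID problem.

\begin{corollary}[No dependence on $D$]\label{cor:ambient}
Suppose that there is no noise or contamination, and that each $G_j$ is $C^2$ with $(z,u,v)\mapsto\partial_v\nabla G_j(z)u$ being $L$-Lipschitz on $\{|u|,|v|\le1,\ v\perp z\}$. Then, for every $D$, a randomized estimator finds the LID at $X$ with probability at least $1-\delta$ from $d^{(L/\delta)^C}$ observations.
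\end{corollary}

\section{Conclusion}

For data from smooth generators, the tangent projection that diffusion-guided methods aim at can be learned without a single neighbor of the query. The exponential cost expressed by the effective sample size $n\sigma^d$ is unavoidable under sampling by volume. It disappears under a latent-variable model on the same manifolds, even when they intersect and have different dimensions.

Two questions remain. We have not determined the power of $L/\delta$ in the exponent, and the power produced by our proof is large. We also do not know whether a polynomial-time method, such as a score network trained by gradient descent, can attain a comparable guarantee.

\appendix
\counterwithin{theorem}{section}
\section*{\Huge Appendix}

\section{Preliminaries}\label{app:prelim}

\subsection{Notation}

We write $a\lesssim b$, or $a=O(b)$, if $|a|\le L^Cb$ for an absolute constant $C$. These bounds never depend on a dimension. Matrices carry the inner product $\langle A,B\rangle=\tr(A^\top B)$, and $[A,B]$ denotes horizontal concatenation.

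Derivatives of Lipschitz maps are taken almost everywhere. For a matrix-valued map $F$ on $\Sp^m$, the symbols $\partial_1F,\dots,\partial_mF$ denote its derivatives along an orthonormal tangent basis, and $|\nabla F|^2=\sum_i|\partial_iF|^2$. The differential of a scalar function is a row vector. We use the cutoff $\phi(s)=\min\{1,(2-s)_+\}$. For orthogonal projections of equal rank,
\begin{equation}\label{eq:equal-rank}
 \|\Pi-\Pi'\|=\|(I-\Pi')\Pi\| .
\end{equation}

\subsection{Analysis on the Sphere}

Let $F_{\le k}$ be the entrywise $L^2(\omega_m)$ projection of $F$ onto polynomials of degree at most $k$. Spherical harmonics of degree $j$ have Laplace eigenvalue $j(j+m-1)$. Hence
\begin{equation}\label{eq:tail}
 \E|F-F_{\le k}|^2\le\frac{\E|\nabla F|^2}{(k+1)m}.
\end{equation}
The case $k=0$ is the Poincar\'e inequality. Tensorizing it with the Gaussian Poincar\'e inequality \citep{bgl} gives, for Lipschitz $h:\R^D\to\R$ and independent $Z\sim\omega_m$ and $\xi\sim N(0,\Sigma)$,
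\begin{equation}\label{eq:poincare}
 \Var h(G(Z)+\xi)\le m^{-1}\E|\nabla_zh(G(Z)+\xi)|^2+\|\Sigma\|\operatorname{Lip}(h)^2 .
\end{equation}
Let $v$ be a Lipschitz tangent field with covariant derivative $\nabla^{\Sp}v$. The formula of \citet{yano} reads $\E(\operatorname{div}v)^2=\E\tr\{(\nabla^{\Sp}v)^2\}+(m-1)\E|v|^2$, so
\begin{equation}\label{eq:yano}
 \E(\operatorname{div}v)^2\le\E|\nabla v|^2+m\E|v|^2 .
\end{equation}

We also use a consequence of the Sudakov--Fernique inequality \citep[Theorem~7.2.11]{vershynin}. Let $g$ be a standard Gaussian vector, and let $y(\cdot)$ be defined on a subset of the ball of radius $2$ in $\R^p$. If $y$ is $\Lambda$-Lipschitz and $|y|\le\Lambda$, then
\begin{equation}\label{eq:sudakov}
 \E\sup_t|\langle g,y(t)\rangle|\le C\Lambda\sqrt p .
\end{equation}

\section{Local Geometry and the Zero-Noise Limit}\label{app:geometry}

Put $\tau=1/(4L^3)$. The \emph{tube} of $G$ is the set $\{x:\dist(x,\cM_G)<\tau/2\}$.

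\begin{lemma}\label{lem:tube}
Let $G\in\cG_m(L)$. On its tube, the nearest-point map $\pi$ is well defined and $2$-Lipschitz, and $\Pi_G(x):=\Pi_G(\pi(x))$ is $O(1)$-Lipschitz in operator norm. Along any Lipschitz map $x(\cdot)$ into the tube, the residual $r=x-\pi(x)$ satisfies
\begin{equation}\label{eq:residual}
 \partial r=(I-\Pi_G)\,\partial x-(\partial\Pi_G)\,r .
\end{equation}
\end{lemma}

\begin{proof}
Let $x=G(z)$ and $x'=G(z')$. Integration along a shortest arc gives
\[
 |x'-x-\nabla G(z)(z'-z)|\le2L|z-z'|^2\le|x-x'|^2/(2\tau).
\]
By \citet[Theorem~4.18]{federer}, this bound on the distance from a chord to the tangent space implies that $\cM_G$ has reach at least $\tau$. The assertions about $\pi$ then follow from \citet[Theorem~4.8(8)]{federer}.

A unit tangent vector at $x$ equals $\nabla G(z)u$ with $|u|\le L$. It is therefore within $L^3|x-x'|$ of the tangent space at $x'$, and \eqref{eq:equal-rank} gives the Lipschitz bound. For \eqref{eq:residual}, differentiate $\Pi_Gr=0$ and use that $\partial\pi$ is tangent.
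\end{proof}

Outside the tube we set $\Pi_G=0$.

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let $q\le L$ be the density of $P$ with respect to $\sum_j\mu_{G_j}$, and put $P_j=q\mu_{G_j}$. Fix $j$ and write $m=m_j$. Let $g$ be the density of the part of $P$ that is absolutely continuous with respect to $\mu_{G_j}$. Then $g\ge q>0$ holds $P_j$-almost everywhere. By the Lebesgue--Besicovitch differentiation theorem, for $P_j$-almost every $x$,
\[
 \big|P-g(x)\mu_{G_j}\big|\big(B(x,s)\big)=o(s^m)\qquad(s\to0).
\]
The measure $\mu_{G_j}$ has a continuous positive density on a $C^1$ manifold. Thus $\sigma^{-m}P(x+\sigma\,\cdot)$ converges vaguely to a positive multiple of Lebesgue measure on the tangent space. These rescaled measures give $B(0,s)$ mass at most $C_xs^m$, uniformly in $s$ and $\sigma$.

Weight them by $e^{-|u|^2/2}$ and normalize. Their first and second moments then converge to those of $N(0,\Pi_{G_j}(x))$. Differentiating the Gaussian kernel shows that their covariance is $J_\sigma(x)$ and their mean squared norm is $T_\sigma(x)$.
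\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:volume}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We place a random hypersurface inside $\Sp^d\subset\R^D$. Put $s=C_0\delta\le1$ and $k=\lfloor c_0(\sqrt L/s)^{1/3}\rfloor$, with absolute constants $C_0,c_0$ chosen below. If $L_0$ is large, then $k/4\ge(L/\delta)^{1/7}$, so $n\le d^{k/4}$. All $o(1)$ terms refer to $d\to\infty$. For a standard Gaussian tensor $g$, define
\[
 u(z)=\frac s{\sqrt d}\langle g,z^{\otimes k}\rangle\quad(z\in\R^d),\qquad
 G_u(z)=\frac{(z,u(z))}{\sqrt{1+u(z)^2}}\quad(z\in\Sp^{d-1}),
\]
and let $P_u=\frac12\omega_d+\frac12\mu_{G_u}$.

On the unit ball, derivatives of $z^{\otimes k}$ of order $j\le3$ along unit vectors have norm at most $k^j$. Applying \eqref{eq:sudakov} to $u$ and its first two directional derivatives gives $\E\|u\|_{C^2}\le Csk^3$, where derivatives carry operator norms. This norm is a $Csk^2d^{-1/2}$-Lipschitz function of $g$. It is therefore at most $M:=1+Csk^3$ with probability $1-o(1)$.

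On that event, the first two derivatives of $G_u$ are bounded by $CM^2$. The inverse map $(x',x_{d+1})\mapsto x'/|x'|$ is $CM$-Lipschitz on the image, because $|x'|\ge1/(2M)$ there. For small $c_0$ and large $L_0$ we have $CM^2\le L$, and so $P_u\in\cP(d,D,L)$.

Consider the $n+1$ points formed by the sample and the query. Condition on their component labels and their latent variables $Z_i$. The values $u(Z_i)$ at the points of the second component are centered Gaussian with covariance $s^2H/d$, where $H_{ij}=\langle Z_i,Z_j\rangle^k$. If $|H-I|\le1/2$, Pinsker's inequality gives $\TV(N(0,H),N(0,I))\le2|H-I|$, and otherwise this bound is trivial. Moreover,
\[
 \E|H-I|^2\le(n+1)^2(2k/d)^k=o(1).
\]
At a cost of $o(1)$ in total variation, we may thus replace these values by independent $N(0,s^2/d)$ variables.

After the replacement, the labeled query is independent of the sample. Under either label, $x'/|x'|$ is uniform and independent of $\sqrt d\,x_{d+1}/|x'|$. The latter variable has Student's $t_d$ law under the first label and the law $N(0,s^2)$ under the second. Both densities exceed an absolute constant on $[-s,s]$. Every rule therefore mistakes the label with probability at least $cs$, which equals $2\delta$ for $C_0=2/c$.

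By Proposition~\ref{prop:limit}, the two labels correspond to LID $d$ and $d-1$. Averaging over admissible $u$ gives an error probability of at least $2\delta-o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:volume}}

\begin{proof}
Let $m\in\{\lceil d/2\rceil,d\}$, and regard $\Sp^m$ as a subset of $\R^{d+1}$. By a volume argument, $\Sp^{\lceil d/2\rceil}$ contains points $z_1,\dots,z_N$ at pairwise angles greater than $1$, with $N\ge e^{c_1d}$. We inflate the cap of angular radius $1/2$ around each of them.

Fix smooth functions $\alpha,\psi,\kappa,\beta$ on $[0,1/2]$ with the following properties:
\begin{itemize}
\item $(\alpha,\psi,\kappa,\beta)=(0,10t,2,1)$ for $t\le1/4$;
\item $0\le\alpha\le t$ everywhere, and $\alpha=t$ for $t\ge0.3$;
\item $2.5\le\psi\le3$ for $t\ge1/4$;
\item $0\le\kappa\le2$ everywhere, and $\kappa=2$ for $t\le0.3$;
\item $\beta'<0$ on $(1/4,0.4)$, and $\kappa=\beta=0$ for $t\ge0.4$.
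\end{itemize}
Let $O_1,\dots,O_N$ be independent Haar orthogonal matrices of size $d+1$. For a unit vector $y\in\R^{m+1}$ orthogonal to $z_j$, write $\zeta(t)=z_j\cos t+y\sin t$. Define
\[
 G(\zeta(t))=\big(\zeta(\alpha(t)),\ \kappa(t)\,O_j\zeta(\psi(t)),\ \beta(t)\big),\qquad 0\le t\le1/2,
\]
and put $G(z)=(z,0,0)$ outside the caps. This map is smooth.

On each cap, $G$ is an injective immersion. For $t\le1/4$ this follows from the second block, and for $t\ge0.4$ from the first. In between, $\beta$ determines $t$ and one of the other blocks determines $y$. The value of $\beta$ also separates the three ranges.

The distances and derivative norms needed for \eqref{eq:generator} do not depend on $O_j$. Each is computed in a subspace of dimension at most four containing $z_j$. Compactness therefore gives absolute constants within a cap. For two points not in a common cap, either the first block fixes both of them, or their first blocks are at angle at least $0.2$. Hence $G\in\cG_m(L_0)$.

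The region $t\le1/4$ of a cap is mapped onto an $m$-sphere of radius $2$, less an exponentially small fraction. That sphere has volume $2^m\operatorname{vol}(\Sp^m)$. For $t\ge1/4$, the volume element is at most
\[
 C(\sin^2\alpha+\kappa^2\sin^2\psi)^{(m-1)/2}\,dt\,dy\le C2^{m/2}\,dt\,dy ,
\]
so this region contributes at most $C\sqrt m\,2^{m/2}\operatorname{vol}(\Sp^m)$. The complement of the caps contributes at most $\operatorname{vol}(\Sp^m)$.

The normalized volume is thus within $e^{-c_2d}$, in total variation, of the law of $(z_j,2O_jZ,1)$ with $j$ uniform and $Z\sim\omega_m$. If $n$ draws use distinct indices $j$, the vectors $O_jZ$ are independent and uniform on $\Sp^d$, whatever the value of $m$. After averaging over the $O_j$, the two sample laws are therefore within $2ne^{-c_2d}+n^2/N$ in total variation. This tends to zero if $c$ is small.
\end{proof}

\section{Proof of Proposition~\ref{prop:fields}}\label{app:fields}

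\subsection{Nets in Operator Norm}

Truncating a harmonic expansion is the standard way to bound the $L^2$ entropy of Lipschitz functions; see \citet{bizeul}. For matrices, \eqref{eq:tail} controls only an average of the squared singular values. To reach the largest one, we use a normalized resolvent, a device from spectral sparsification \citep{bss,alo}. The point is that it has small Dirichlet energy.

\begin{lemma}\label{lem:harmonics}
Let $F:\Sp^m\to\R^{D\times(m+2)}$ be $O(1)$-bounded and $O(1)$-Lipschitz in operator norm. For every integer $k\ge1$,
\[
 \E\|F\|^2\lesssim k^{-1/4}+\sup_z\|F_{\le2k}(z)\| .
\]
\end{lemma}

\begin{proof}
Put $p=m+2$, $\eta=k^{-1/4}$, and $B=F^\top F$. Let $\lambda(z)>\|B(z)\|$ be the unique number for which
\[
 S=\eta p^{-1/2}(\lambda I-B)^{-1}
\]
has $|S|=1$. It is a smooth function of $B$ by the implicit function theorem. Set $H=FS$. Since $\tr S\le\sqrt p$,
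\begin{equation}\label{eq:top}
 |H|^2=\tr(BS^2)=\lambda-\eta p^{-1/2}\tr S\ge\|F\|^2-\eta .
\end{equation}

Differentiating $S$ and the constraint $|S|=1$ in a tangent direction $u$ gives
\[
 \partial_uS=\eta^{-1}\sqrt p\;S(\partial_uB-\partial_u\lambda\,I)S,\qquad
 \partial_u\lambda=\frac{\tr(S^3\partial_uB)}{\tr S^3}.
\]
Hence $\|\partial_uB-\partial_u\lambda\,I\|\lesssim|u|$. Work in an eigenbasis of $S(z)$, with eigenvalues $s_j$. Each entry of $\partial_uB-\partial_u\lambda\,I$ is a linear functional of $u$ with norm $O(1)$, so
\[
 |\nabla S|^2=\frac p{\eta^2}\sum_{j,l}s_j^2s_l^2\sum_i(\partial_iB-\partial_i\lambda\,I)_{jl}^2\lesssim\frac m{\eta^2}.
\]
The product rule then gives $|\nabla H|^2\lesssim m/\eta^2$.

By \eqref{eq:tail}, both $S$ and $H$ are within $O(\eta^{-1}k^{-1/2})=O(\eta)$ of their degree-$k$ truncations in $L^2$. Therefore
\[
 \E|H|^2=\E\langle H,FS\rangle
 =\E\langle H_{\le k},FS_{\le k}\rangle+O(\eta)
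 =\E\langle H_{\le k},F_{\le2k}S_{\le k}\rangle+O(\eta).
\]
The last step holds because $H_{\le k}S_{\le k}^\top$ has degree at most $2k$. Now apply the Cauchy--Schwarz inequality and \eqref{eq:top}.
\end{proof}

Call $G,\bar G\in\cG_m(L)$ \emph{$\varepsilon$-close} if $\E(|G-\bar G|+\|\nabla G-\nabla\bar G\|)^2\le\varepsilon^2$.

\begin{lemma}\label{lem:net}
For $m\le d$ and $0<\varepsilon\le1/2$, there is a set $\cN_m\subset\cG_m(L)$ with $\log\#\cN_m\le D\,d^{(L/\varepsilon)^C}$ such that every $G\in\cG_m(L)$ is $\varepsilon$-close to a member of $\cN_m$.
\end{lemma}

\begin{proof}
Let $q\le(m+2)^{2k}$ be the dimension of the space of polynomials of degree at most $2k$ on $\Sp^m$. By rotation invariance, its reproducing kernel equals $q$ on the diagonal. Thus $\sup|h|\le\sqrt q\,\|h\|_{L^2}$ for scalar or matrix polynomials $h$ of this degree.

The truncations $[G,\nabla G]_{\le2k}$ lie in a ball of radius $L\sqrt{m+2}$ in a Euclidean space of dimension $D(m+2)q$. Choose generators whose truncations form a maximal $k^{-1/4}q^{-1/2}$-separated set. Their number is at most $(CL\sqrt{mq}\,k^{1/4})^{D(m+2)q}$.

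For any $G$, apply Lemma~\ref{lem:harmonics} to $F=[G-\bar G,\nabla G-\nabla\bar G]$, where $\bar G$ is the nearest chosen generator. This gives $\E\|F\|^2\lesssim k^{-1/4}$. Take $k=\lceil(L/\varepsilon)^C\rceil$.
\end{proof}

\subsection{A Small-Ball Inequality}

The next lemma adapts the integration-by-parts bound on densities from Malliavin calculus \citep{nualart}. We apply it three times.

\begin{lemma}\label{lem:small-ball}
Let $\chi:\Sp^b\to[0,1]$ be Lipschitz, and let $\kappa\ge0$. Let $y$ and $V$ be locally Lipschitz near the support of $\chi$, with values in $\R^p$ and $\R^{p\times(b+1)}$, and with $V(z)z=0$. Suppose that, almost everywhere on this support, $|V|\lesssim1$, $|\nabla V|+|\nabla\chi|\lesssim\sqrt b$, and
\begin{equation}\label{eq:coercive}
 \langle\nabla y,\Gamma V\rangle\ge\sqrt b\,\big\{\langle V,\Gamma V\rangle-O(|y|+\kappa)\big\}
\end{equation}
for every symmetric matrix $0\preceq\Gamma\preceq I$. Then, for all $t>0$,
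\[
 \E\big[\chi|V|^2\one_{\{|y|\le t\}}\big]\lesssim t+\kappa .
\]
\end{lemma}

\begin{proof}
Put $\tilde y=y/\sqrt{t^2+|y|^2}$ and $\Gamma=I-\tilde y\tilde y^\top$. Then $\nabla\tilde y=\Gamma\nabla y/\sqrt{t^2+|y|^2}$, and $\Gamma\succeq I/2$ when $|y|\le t$. By \eqref{eq:coercive},
\[
 \langle\nabla\tilde y,V\rangle\ge\sqrt b\,\Big\{\frac{|V|^2}{3t}\one_{\{|y|\le t\}}-O(1+\kappa/t)\Big\}.
\]
The rows of $\chi V$ are Lipschitz tangent fields and $|\tilde y|\le1$. Integration by parts and \eqref{eq:yano} therefore give
\[
 \E\langle\nabla\tilde y,\chi V\rangle\le\big\{\E|\nabla(\chi V)|^2+b\,\E|\chi V|^2\big\}^{1/2}\lesssim\sqrt b .
\]
Combining the two displays proves the claim.
\end{proof}

\subsection{Separating Two Manifolds}

Fix
\[
 R=L^{-C_1},\qquad \theta=R^2,\qquad \varepsilon=R^{10},
\]
where $C_1$ is a sufficiently large absolute constant. The constants implicit in $\lesssim$ and $O(\cdot)$ do not depend on $C_1$.

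\begin{lemma}\label{lem:separation}
Let $a\le b\le d$, $G_1\in\cG_a(L)$, and $G_2\in\cG_b(L)$. Write $\Pi_i=\Pi_{G_i}$ and $\Delta=(I-\Pi_1)\Pi_2$. There is a family of at most $2d/R$ Borel subsets of $\R^D$, depending only on $G_1$ and $G_2$, with the following property.

Let $G\in\cG_a(L)$ and $G'\in\cG_b(L)$ be $\varepsilon$-close to $G_1$ and $G_2$, respectively, and let $\xi$ be a noise of level $\varepsilon$. Put $Y=G(Z)+\xi$ and $Y'=G'(Z')+\xi$, where $Z\sim\omega_a$ and $Z'\sim\omega_b$. Then some member $\cA$ of the family satisfies
\[
 \PP\{Y\notin\cA\}\le L^{-6},\qquad
 \PP\{Y'\in\cA,\ \|\Delta(Y')\|\ge1/L\}\le L^{-6}.
\]
\end{lemma}

\begin{proof}
It suffices to bound both probabilities by $O(R^{1/6})$. Let $\rho_i=\dist(\cdot,\cM_{G_i})$, and let $r$ be the residual of $G_1$ from Lemma~\ref{lem:tube}. Define
\[
 e=|Y-G_1(Z)|+\|\nabla G(Z)-\nabla G_1(Z)\| ,
\]
and define $e'$ in the same way from $Y'$, $G'$, and $G_2$. Both have second moment at most $4\varepsilon^2$. Write $\Pi'=\Pi_{G'}(G'(Z'))$. Lemma~\ref{lem:tube} and \eqref{eq:equal-rank} give
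\begin{equation}\label{eq:close}
\begin{aligned}
 \rho_1(Y)&\le e, &\qquad \|\Pi_1(Y)-\Pi_G(G(Z))\|&\lesssim e,\\
 \rho_2(Y')&\le e', &\qquad \|\Pi_2(Y')-\Pi'\|&\lesssim e'.
\end{aligned}
\end{equation}
The bounds on the right are trivial outside the tubes. Since the ranks are at most $b$, we also have $|\Pi_2(Y')-\Pi'|\lesssim e'\sqrt b$. Finally, every matrix $H$ with $D$ columns satisfies
\begin{equation}\label{eq:compare}
 L^{-1}|H\Pi'|\le|H\nabla G'|\le L|H\Pi'| .
\end{equation}

\medskip\noindent\emph{Step 1: a thin tube detects many missing directions.}
Let $\cA_0=\{\rho_1\le R^9\}$. By \eqref{eq:close}, $\PP\{Y\notin\cA_0\}\le4R^2$.

Condition on $\xi$ and evaluate all fields at $x(z)=G'(z)+\xi$. Apply Lemma~\ref{lem:small-ball} with
\[
 y=r,\qquad V=b^{-1/2}(I-\Pi_1)\nabla G',\qquad \chi=\phi(8\rho_1/\tau),\qquad \kappa=0 .
\]
The matrices $V$ and $\partial_iV$ have $b+1$ columns and operator norm $O(b^{-1/2})$. Thus $|V|\lesssim1$ and $|\nabla V|\lesssim\sqrt b$. By \eqref{eq:residual}, $\nabla r=\sqrt b\,\{V+O(|r|)\}$, which implies \eqref{eq:coercive}. Also $b^{-1/2}|\Delta|\lesssim|V|+e'$ by \eqref{eq:compare}. We conclude that
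\begin{equation}\label{eq:frobenius}
 \E\big[b^{-1}|\Delta(Y')|^2\one_{\{Y'\in\cA_0\}}\big]\lesssim R^9 .
\end{equation}

If $\|\Delta\|\ge1/L$, then $|\Delta|^2\ge\max\{L^{-2},b-a\}$. When $a\le b/2$ or $a\le R^{-7}$, this maximum is $\gtrsim R^7b$. In that case \eqref{eq:frobenius} shows that $\cA_0$ alone proves the lemma. From now on assume
\[
 b\ge a>\max\{b/2,\ R^{-7}\}.
\]
The remaining difficulty lies in the compact set
\[
 \cB=\big\{x:\ \rho_1\le\theta,\ \ \rho_2\le\theta,\ \ |\Delta|\le\theta\sqrt b,\ \ \|\Delta\|\ge1/L\big\}.
\]
Indeed, \eqref{eq:close}, \eqref{eq:frobenius}, and Markov's inequality give
\begin{equation}\label{eq:outside}
 \PP\{Y'\in\cA_0\setminus\cB,\ \|\Delta(Y')\|\ge1/L\}\lesssim R^5 .
\end{equation}
We may therefore assume that $\cB$ is nonempty.

\medskip\noindent\emph{Step 2: the test function.}
Let $\Omega$ be the open $3\theta$-neighborhood of $\cB$. It lies in both tubes. On $\Omega$ we have $|r|\le4\theta$, $|\Delta|\lesssim\theta\sqrt b$, and $\|\Delta\|\ge1/(2L)$. Define there
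\[
 E=\Delta/\|\Delta\|,\qquad A=EE^\top,\qquad W=[\,r,\ b^{-1/2}A\,].
\]
Then $0\preceq A\preceq I$ and $\|A\|=1$. Let $\partial$ denote a derivative in a unit direction along an $O(1)$-Lipschitz map $x(\cdot)$ into $\Omega$. We have
\begin{equation}\label{eq:sizes}
 |W|\lesssim\theta,\qquad \|\partial E\|+\|\partial A\|\lesssim1,\qquad |E|+|\partial A|\lesssim\theta\sqrt b .
\end{equation}

For $\lambda>0$ put $S=\{\lambda I+R(I-A)\}^{-1}$. The norm $|SW|$ is strictly decreasing in $\lambda$. It lies between $1/(\lambda\sqrt b)$ and $|W|/\lambda$, because $A$ has the eigenvalue $1$. Hence there is a unique $\lambda=\lambda(x)$ with $|SW|=1$. It is locally Lipschitz by the implicit function theorem, and $b^{-1/2}\le\lambda\le|W|$. With this choice of $\lambda$, set
\[
 w=Sr,\qquad N=b^{-1/2}SA,\qquad U=SW=[w,N],\qquad f=\lambda+\langle W,U\rangle .
\]
(Equivalently, $f$ is the maximum of $2\langle W,U'\rangle-R\langle U',(I-A)U'\rangle$ over $|U'|=1$.)

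The columns of $U$ lie in $\ker\Pi_1$, since those of $W$ do and $A$ commutes with $\Pi_1$. From $\langle U,S^{-1}U\rangle=\langle U,W\rangle\le|W|$ we obtain
\begin{equation}\label{eq:localized}
 0\le f\lesssim\theta,\qquad \|S\|\le\sqrt b,\qquad \langle U,(I-A)U\rangle\lesssim R .
\end{equation}
When $f$ is differentiated, the terms in $\partial\lambda$ cancel because $|U|=1$. By \eqref{eq:residual} and \eqref{eq:sizes},
\begin{equation}\label{eq:df}
 \partial f=2\langle U,\partial W\rangle+R\langle U,(\partial A)U\rangle
 =2\langle w,(I-\Pi_1)\partial x\rangle+O(R).
\end{equation}

Put $\ell=\sqrt{R/b}$. Our family consists of the sets
\[
 \cA(v)=\cA_0\setminus\{x\in\cB:|f(x)-v|>2\ell\},\qquad v\in\ell\mathbb Z\cap[0,1].
\]

\medskip\noindent\emph{Step 3: $f(Y)$ is concentrated.}
If $\PP\{Y\in\cB\}\le R$, then $\PP\{Y\notin\cA(v)\}\lesssim R$ for every $v$. Suppose instead that $\PP\{Y\in\cB\}>R$. By \eqref{eq:poincare}, the variable $\dist(Y,\cB)$ has variance $O(1/b)=O(R^7)$. It vanishes with probability greater than $R$, so its second moment is $O(R^6)$. Hence
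\[
 \PP\{\dist(Y,\cB)\ge\theta\}\lesssim R^2 .
\]

Let $\tilde f=\phi(\dist(\cdot,\cB)/\theta)f$, extended by zero. By \eqref{eq:localized} and \eqref{eq:df}, this function is $O(1)$-Lipschitz on $\R^D$ and takes values in $[0,1]$. By \eqref{eq:close}, $\|(I-\Pi_1(Y))\nabla G(Z)\|\lesssim e$. Thus \eqref{eq:df} gives $|\nabla_z\tilde f(Y)|\lesssim e+R$ whenever $\dist(Y,\cB)<\theta$. A second use of \eqref{eq:poincare} yields
\[
 \Var\tilde f(Y)\lesssim R^2/b=R\,\ell^2 .
\]
Choose $v$ within $\ell$ of $\E\tilde f(Y)$. Chebyshev's inequality gives $\PP\{Y\notin\cA(v)\}\lesssim R$.

In view of \eqref{eq:outside}, it remains to prove that, for every $v$,
\begin{equation}\label{eq:goal}
 \PP\{Y'\in\cB,\ |f(Y')-v|\le2\ell\}\lesssim R^{1/6}.
\end{equation}

\medskip\noindent\emph{Step 4: the energy of $U$ along the second manifold.}
Condition on $\xi$ and evaluate all fields at $x(z)=G'(z)+\xi$. Let
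\[
 \chi(z)=\phi\big(\{\dist(x(z),\cB)+e'(z)\}/\theta\big).
\]
Then $|\nabla\chi|\lesssim1/\theta\le\sqrt b$. All estimates below are on the support of $\chi$, where $x\in\Omega$ and $e'\le2\theta$. By \eqref{eq:residual}, \eqref{eq:close}, and \eqref{eq:compare},
\begin{equation}\label{eq:dr}
 \|\nabla r\|\lesssim1,\qquad |\nabla r|\lesssim\theta\sqrt b .
\end{equation}

The definition of $S$ gives $(\lambda+R)S=I+R\sqrt b\,N$. Since $|N|\le1$, every matrix $H$ with $D$ rows satisfies
\begin{equation}\label{eq:resolvent}
 |SH|\le R^{-1}|H|+\sqrt b\,\|H\| .
\end{equation}
Let $\Psi$ be $A$ or $E$, and let $h\in\R^D$. The matrix with columns $(\partial_i\Psi)h$, $1\le i\le b$, has operator norm $O(|h|)$ and hence Frobenius norm $O(\sqrt b\,|h|)$. Apply \eqref{eq:resolvent} to this matrix, and sum the squares over the columns $h$ of $H$. The result is
\begin{equation}\label{eq:columns}
 \sum_i|S(\partial_i\Psi)H|^2\lesssim bR^{-2}|H|^2 .
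\end{equation}

Put $\Xi_i=\partial_iW+R(\partial_iA)U$. We claim that $\sum_i|S\Xi_i|^2\lesssim b$. Expanding $\partial_iW$ by means of $A=EE^\top$ leaves four terms.
\begin{itemize}
\item The term $S\partial_ir$ is handled by \eqref{eq:dr} and \eqref{eq:resolvent}.
\item The term $RS(\partial_iA)U$ is handled by \eqref{eq:columns} and $|U|=1$.
\item The term $b^{-1/2}S(\partial_iE)E^\top$ is handled by \eqref{eq:columns} and $|E|\lesssim\theta\sqrt b$.
\item The term $b^{-1/2}SE(\partial_iE)^\top$ has norm $O(1)$ for each $i$, because \eqref{eq:resolvent} gives $|SE|\lesssim\sqrt b$.
\end{itemize}

Differentiating $S^{-1}U=W$ and $|U|=1$ gives
\begin{equation}\label{eq:dU}
 \partial_iU=S\Xi_i-(\partial_i\lambda)SU,\qquad
 \partial_i\lambda=\frac{\langle SU,\Xi_i\rangle}{\langle SU,U\rangle}.
\end{equation}
The bound $|\Xi_i|\lesssim1$ holds for every unit tangent direction. Therefore
\begin{equation}\label{eq:energy}
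 |\nabla\lambda|\,|SU|\lesssim\frac{|SU|^2}{\langle SU,U\rangle}\le\|S\|\le\sqrt b,
 \qquad\text{and so}\qquad |\nabla U|\lesssim\sqrt b .
\end{equation}

Now let $H$ be $w$ or $N$, and put $V_H=H^\top\nabla G'$. By \eqref{eq:generator} and \eqref{eq:energy}, $|V_H|\lesssim1$ and $|\nabla V_H|\lesssim\sqrt b$. Since $\Pi_1H=0$, we have $|\Pi_2H|^2=\|\Delta\|^2\langle H,AH\rangle$. Together with \eqref{eq:close}, \eqref{eq:compare}, and \eqref{eq:localized}, this gives
\begin{equation}\label{eq:visible}
 |V_H|^2\ge(4L^4)^{-1}|H|^2-O(R).
\end{equation}

\medskip\noindent\emph{Step 5: $w(Y')$ is rarely small.}
We verify \eqref{eq:coercive} for $y=w$, $V=V_N=N\nabla G'$, and $\kappa=R$. The first column of \eqref{eq:dU} reads
\[
 \partial_iw=S\partial_ir+RS(\partial_iA)w-(\partial_i\lambda)Sw .
\]
For the first term, use $\|S(I-A)\|\le1/R$ and $N\Pi_1=0$, together with \eqref{eq:residual} and \eqref{eq:dr}:
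\[
 S\nabla r=\sqrt b\,N\nabla r+S(I-A)\nabla r=\sqrt b\,\{V_N+O(R)\}.
\]
By \eqref{eq:columns}, the second term contributes a matrix of Frobenius norm $O(\sqrt b\,|w|)$.

For the third term, note that $S$ and $N$ are nonnegative increasing functions of $A$. Hence $\|S\|\,\|N\|=\|SN\|\le|SU|$, and \eqref{eq:energy} gives
\[
 |\langle Sw\,\nabla\lambda,\ \Gamma V_N\rangle|\le L\,|w|\,\|S\|\,\|N\|\,|\nabla\lambda|\lesssim\sqrt b\,|w| .
\]
This proves \eqref{eq:coercive}.

If $|w|\le R^{1/6}$, then $|N|^2=1-|w|^2\ge1/2$, and so $|V_N|\gtrsim1$ by \eqref{eq:visible}. Lemma~\ref{lem:small-ball} now yields
\begin{equation}\label{eq:w-small}
 \E\big[\chi\one_{\{|w|\le R^{1/6}\}}\big]\lesssim R^{1/6}.
\end{equation}

\medskip\noindent\emph{Step 6: $f(Y')$ is spread out.}
Take $y=\sqrt b\,(f-v)/2$ and $V=V_w$. Since $\Pi_1w=0$, equation \eqref{eq:df} says that $\nabla y=\sqrt b\,\{V_w+O(R)\}$. Apply Lemma~\ref{lem:small-ball} with $\kappa=R$ and $t=\sqrt R$, and use \eqref{eq:visible}. This gives
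\[
 \E\big[\chi|w|^2\one_{\{|f-v|\le2\ell\}}\big]\lesssim\sqrt R .
\]
Combined with \eqref{eq:w-small}, it follows that
\[
 \E\big[\chi\one_{\{|f-v|\le2\ell\}}\big]\lesssim R^{1/6}+R^{1/2}R^{-1/3}\lesssim R^{1/6}.
\]
Finally, average over $\xi$. We have $\chi=1$ when $Y'\in\cB$ and $e'\le\theta$, and $\PP\{e'>\theta\}\le4R^{16}$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Main Proof of Proposition~\ref{prop:fields}}

\begin{proof}
Take the nets of Lemma~\ref{lem:net} with $\varepsilon=R^{10}$. A member of $\cF_L$ is specified by two choices. The first is a list $\bar G_1,\dots,\bar G_q$ of $q\le L$ net elements, in nondecreasing order of dimension. The second is a set $\cA_{jl}$ for each $j<l$, taken from the family that Lemma~\ref{lem:separation} assigns to $(\bar G_j,\bar G_l)$. Define
\[
 F(x)=\Pi_{\bar G_{j(x)}}(x),\qquad
 j(x)=\min\{j:\ x\in\cA_{jl}\text{ for all }l>j\}.
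\]
The index $q$ always qualifies. Counting the choices gives $\log\#\cF_L\le D\,d^{L^C}$.

Given generators $G_j$ and a noise of level $\varepsilon$, order the generators by dimension. Choose $\varepsilon$-close net elements $\bar G_j$, and choose the sets $\cA_{jl}$ provided by Lemma~\ref{lem:separation}. Fix $l$, let $X\sim\mu_{G_l}$ and $Y=X+\xi$, and abbreviate $\bar\Pi_j=\Pi_{\bar G_j}(Y)$. By Lemma~\ref{lem:separation} and \eqref{eq:close}, the following statements hold outside an event of probability at most $(2L+1)L^{-6}\le L^{-3}$:
\begin{enumerate}
\item $\|\bar\Pi_l-\Pi_{G_l}(X)\|\le1/L$, so $\bar\Pi_l$ has rank $m_l$;
\item $Y\in\cA_{lk}$ for every $k>l$;
\item for every $j<l$, if $Y\in\cA_{jl}$ then $\|(I-\bar\Pi_j)\bar\Pi_l\|<1/L$.
\end{enumerate}
By the second statement, $j:=j(Y)\le l$. If $j=l$, the first statement finishes the proof. If $j<l$, the third statement forces $\bar\Pi_j$ to have rank at least $m_l$. Its rank is also at most $m_j\le m_l$. Thus \eqref{eq:equal-rank} gives $\|\bar\Pi_j-\bar\Pi_l\|<1/L$, and hence $\|F(Y)-\Pi_{G_l}(X)\|\le2/L$.
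\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:ambient}}\label{app:upper}

\subsection{Main Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We first note that the generators in Proposition~\ref{prop:fields} may each carry a different noise of the stated level. Indeed, the proof of Lemma~\ref{lem:separation} uses only the marginal laws of $Y$ and $Y'$, and never uses that their noise covariances agree.

Let $Q_0$ be the law of $Y=X+\xi$, let $Q$ be the sampling law, and let $Q_n$ be the empirical measure. The definition of $\widehat Q$ gives
\[
 \|\widehat Q-Q_0\|_\cE\le2\|Q_n-Q_0\|_\cE+1/K\le2\|Q_n-Q\|_\cE+2\gamma+1/K .
\]
Since $\#\cE\le(\#\cF_K)^2$, Hoeffding's maximal inequality and the assumption on $n$ give
\[
 \E\|Q_n-Q\|_\cE\le\sqrt{\frac{\log(2\#\cE)}{2n}}\le\frac1K .
\]

Condition on the sample. Join the generators of $P$ and those of $\widehat Q$, with their respective noises, into a list of length $2L\le K$. Let $F^*\in\cF_K$ be the field that Proposition~\ref{prop:fields} provides for this list. By Proposition~\ref{prop:limit},
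\[
 \PP\{\|F^*(Y)-\Pi_P(X)\|>2/K\}\le L^2K^{-3}\le1/K .
\]
Under the model that produces $\widehat Q$, the same bound holds for both $F^*$ and $\widehat\Pi$. Hence the set $\cA=\{\|\widehat\Pi-F^*\|>4/K\}$ has $\widehat Q(\cA)\le2/K$. It belongs to $\cE$, so
\[
 Q_0(\cA)\le2/K+\|\widehat Q-Q_0\|_\cE .
\]
Taking expectations over the sample, we obtain
\[
 \PP\{\|\widehat\Pi(Y)-\Pi_P(X)\|>6/K\}\le6/K+2\gamma .
\]
Since $6/K\le\delta$, this is the asserted bound. The lower bound on $n^*$ is Theorem~\ref{thm:lower} applied to $\widehat m=\tr\widehat\Pi$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ambient}}

\begin{proof}
Let $\mathcal V$ consist of all vectors $G_j(z)$, $G_j(z)-G_j(z')$, $\nabla G_j(z)u$, and $\partial_v\nabla G_j(z)u$ with $|u|,|v|\le1$ and $v\perp z$. Let $\Phi$ be a $D'\times D$ matrix with independent $N(0,1/D')$ entries. The matrix deviation inequality \citep[Theorem~9.1.1]{vershynin} and \eqref{eq:sudakov} give
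\[
 \E\sup_{y\in\mathcal V}\big||\Phi y|-|y|\big|
 \le\frac C{\sqrt{D'}}\,\E\sup_{y\in\mathcal V}|\langle g,y\rangle|\lesssim\sqrt{d/D'} .
\]
For $D'=\lceil(L/\delta)^Cd\rceil$, the supremum on the left is at most $1/(200L^3)$ with probability at least $1-\delta/2$.

On this event, $\Phi G_j$ and its first two derivatives are bounded by $2L$. This gives the upper bounds in \eqref{eq:generator} with $4L$ in place of $L$. If $|z-z'|\ge1/(100L^2)$, the deviation bound gives
\[
 |\Phi G_j(z)-\Phi G_j(z')|\ge|z-z'|/(2L).
\]
For closer pairs the same inequality follows from Taylor's formula, because $|\Phi\nabla G_j(z)u|\ge0.9|u|/L$ for tangent $u$ and the remainder is at most $3L|z-z'|^2$.

Thus $\Phi_\#P\in\cP(d,D',4L)$. The argument for Proposition~\ref{prop:limit} applies to each summand $\Phi_\#P_j\le L\mu_{\Phi G_j}$, so the LID of $\Phi_\#P$ at $\Phi X$ equals that of $P$ at $X$ almost surely. Apply Theorem~\ref{thm:upper} to the projected data with accuracy $\delta/2$, and return the trace of the estimate.
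\end{proof}

\end{document}
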